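\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}

\begin{document}
\title{Age of Information in Dense Single-Hop Networks: A Scaling Law for Arbitrary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exponent with which the optimal age-of-information (AoI) of a Poisson bipolar network grows with the deployment density $\lambda$. The links have single antennas, an average power constraint, a fixed number of symbols per slot, and Rayleigh fading that is independent across slots. Encoders and decoders are arbitrary, and all nodes may know the topology and all past and future fading gains and packet arrival times. Relaying and payload-dependent feedback are excluded. We prove that, for large $\lambda$, the optimal network average AoI lies between $\lambda\exp(-C\sqrt{\log\lambda\log\log\lambda})$ and $C\lambda/\log\lambda$. Hence no combination of interference alignment, multiuser decoding, power control, and scheduling improves on tuned ALOHA by more than a factor $\lambda^{o(1)}$. The main step is a converse for nonlinear codes: among $n$ links with comparable path losses, at most $Tn^{o(1)}$ on average can deliver even one bit in $T$ slots. This holds although each of these links can sustain a long-run rate that does not decrease with $n$. No mean-field approximation is used.
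\end{abstract}

\section{Introduction}
The age-of-information (AoI) measures how old the newest update at a receiver is \cite{KYG}. When many links share a spectrum, a basic design question is how much freshness is lost as the network becomes denser. Yang, Arafa, Quek, and Poor \cite{YAQP,YAQP2} studied this question in a Poisson bipolar network with fading, path loss, and ALOHA. They derived the network average AoI under a mean-field approximation, and found that a physical channel leads to different design rules than a conflict graph. Later work optimized the arrival and access rates \cite{Sun} and introduced frames \cite{Yue} and age thresholds \cite{Zhao}. The optimized ages in \cite{Sun,Zhao} grow linearly with the density. All these analyses concern particular protocols, in which a packet is received when its signal-to-interference-plus-noise ratio (SINR) exceeds a threshold. They leave open whether the linear growth is due to this receiver or to the channel itself.

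There is good reason to suspect the receiver. Interference alignment \cite{CJ}, in its ergodic form \cite{NGJV}, gives each of $n$ fading links a rate that does not decrease with $n$, at any fixed transmit power. Capacity bounds therefore cannot show that the age must grow. The known alignment schemes have long delays, which can be shortened at a cost in rate \cite{JAP,KNG}, but the least delay of an arbitrary scheme is left open in \cite{JAP}. The closest converses known to us \cite{LO,SL} apply to vector space alignment with zero-forcing receivers. Sublinear age has been obtained with cooperative relaying, under a different delay model \cite{BSU}.

In this paper, we keep the topology, fading, traffic, and age metric of \cite{YAQP}, and optimize over all single-hop codes. We assume single antennas, a fixed number of symbols per slot, and no feedback that depends on the payloads. We prove that the optimal network average AoI is $\lambda^{1+o(1)}$, where $\lambda$ is the density. The lower bound allows the codes to depend on every fading coefficient, including future ones. Its proof shows that an interferer whose bit cannot be decoded can usually be exchanged for Gaussian noise without hurting the receiver. This remains true at almost all receivers, simultaneously for all codebooks.

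\section{System Model}
\subsection{Spatial Configuration and Physical Layer}
The transmitters $X_j$ form a Poisson point process of density $\lambda$ in the plane. The receiver $y_j$ lies at distance $r$ from $X_j$, in an independent uniform direction. The positions, denoted by $\Phi$, are static. A slot consists of $N$ complex symbols, and in slot $t$ receiver $i$ observes
\begin{equation}\label{eq:channel}
Y_{it}=\sum_j h_{ijt}x_{jt}+Z_{it}\in\mathbb{C}^N .
\end{equation}
Given $\Phi$, the coefficients $h_{ijt}\sim\mathcal{CN}(0,|X_j-y_i|^{-\alpha})$ and the noises $Z_{it}\sim\mathcal{CN}(0,\sigma^2I)$ are all independent. Here $\alpha>2$ and $\sigma>0$.

\subsection{Temporal Configuration and Transmission Schemes}
In every slot, each transmitter independently generates a packet with probability $\xi\in(0,1]$. The payload is a string of $L\ge1$ independent uniform bits. Each link starts with a packet of time $0$ that is known at both ends.

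Let $\Omega$ consist of $\Phi$, all fading coefficients and arrival times of all slots, and any common randomness independent of the payloads and noises. Every node knows $\Omega$.

\begin{definition}\label{def:scheme}
\textit{In a single-hop scheme, $x_{jt}$ is a function of $\Omega$ and the payloads generated at $j$ up to slot $t$. After slot $t$, receiver $i$ uses $\Omega$ and its observations so far to output the generation time $G_i(t)\le t$ of one of its packets and an estimate of that payload. We require that the series \eqref{eq:channel} converge, that the links with their signals and outputs be spatially stationary, and that for every $t$
\[
\E^0|x_{0t}|^2\le NP_{\rm tx},\qquad \Prb^0(\mathsf{E}_0(t))\le\varepsilon .
\]
Here $\mathsf{E}_i(t)$ is the event that the estimate is wrong, $\varepsilon\in(0,1/2)$, and $\Prb^0$ is the Palm distribution with typical link $0$.}
\end{definition}

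The definition permits coding across packets and slots, centralized scheduling, and arbitrary decoders. The acknowledgements in \cite{YAQP} are determined by SINR values, so they are functions of $\Omega$ and are also permitted.

\subsection{Age of Information}
The age at the end of slot $t$ is $\Delta_i(t)=t-G_i(t)+1$. As in \cite{YAQP}, the network average AoI is
\[
\bar\Delta=\E^0\Big[\limsup_{t\to\infty}\frac1t\sum_{t'=1}^t\Delta_0(t')\Big].
\]
We write $\bar\Delta^*(\lambda)$ for its infimum over all single-hop schemes. All parameters other than $\lambda$ are fixed, and the constants $c,C>0$ may depend on them. Logarithms are natural.

\section{Analysis}
We first reduce the age to the delivery of one bit, then bound the number of links that can deliver a bit, and finally return to the Poisson network. The longer proofs are in the Appendix.

\subsection{Preliminaries}
\subsubsection{Quality of an observation}
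For a uniform sign $s_\star\in\{\pm1\}$ and an observation $Y$, put
\[
F(Y)=\E\big[\E[s_\star|Y]^2\big]\in[0,1].
\]
This is one minus the minimum mean-square error. It cannot increase when $Y$ is processed with independent randomness. In particular, removing noise or revealing independent interfering bits can only increase it.

\subsubsection{The one-bit network}
Consider $n$ users and $T$ slots. User $j$ holds an independent uniform sign $s_j$ and has \emph{signatures} $v_{jt}\in\mathbb{C}^N$ with $|v_{jt}|\le n$. Receiver $i$ observes
\begin{equation}\label{eq:onebit}
Y_{it}=\sum_{j=1}^n h_{ijt}v_{jt}s_j+Z_{it},\qquad 1\le t\le T.
\end{equation}
The $h_{ijt}\sim\mathcal{CN}(0,g_{ij})$ are independent, with $1\le g_{ij}\le3^\alpha$, and the noise variance is a positive constant. For known $h$ and $v$, let $F_i(h,v)$ be the quality of receiver $i$'s observation for the sign $s_i$. Define
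\[
\mathsf{N}(n,T)=\sup_{g}\ \E_h\Big[\sup_v\ \#\{i:F_i(h,v)>1/\log n\}\Big].
\]
The signatures are thus chosen after all the fading is known.

\begin{lemma}\label{lem:reduce}
\textit{Condition on $\Phi$, and consider $n\ge2$ links whose transmitters lie in a square of side $r/4$. For every single-hop scheme and $t\ge T$,
\[
\sum_i\Big(\Prb(\Delta_i(t)\le T|\Phi)-2\Prb(\mathsf{E}_i(t)|\Phi)\Big)
\le\frac{n}{\sqrt{\log n}}+\mathsf{N}(n,T)+\frac1{n^2}\sum_i\sum_{t-T<t'\le t}\E\big[|x_{it'}|^2\big|\Phi\big],
\]
where the sums are over these links and the noise variance in \eqref{eq:onebit} is $(3r/2)^\alpha\sigma^2$.}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:reduce}.
\end{IEEEproof}

\subsection{Number of Links That Can Deliver a Bit}
Throughout, $n$ is sufficiently large and
\begin{equation}\label{eq:par}
\ell=\log n,\quad M=\lceil50\ell\rceil,\quad J=\big\lceil\sqrt{\ell/\log\ell}\,\big\rceil,\quad K=\ell^{30J},\quad m_q=nK^{-q}.
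\end{equation}
Then $m_J\le1$ and $K=\exp(O(\sqrt{\ell\log\ell}))$, and $K$ exceeds every fixed power of $\ell$.

The next lemma compares a binary interferer, whose received vector is known to the receiver, with Gaussian noise. Its constants do not depend on the dimension.

\begin{lemma}\label{lem:trade}
\textit{For every $\beta>0$ there is $\kappa\in(0,1)$ such that the following holds for large $n$. Let $Y=Y'+Z$ be a real random vector, where $Z\sim\mathcal N(0,B)$, with $B\succ0$, is independent of $(s_\star,Y')$. Suppose also that $Y$ is distributed as a sum $Y_0+Y_1+\dots+Y_M$ of independent vectors. Call a vector $u$ \emph{masked} if
\[
d_{\rm TV}(Y_g+u,\,Y_g-u)\le\tfrac12\qquad\text{for }g=1,\dots,M.
\]
Let $\Gamma\succeq0$ satisfy ${\rm tr}(B^{-1}\Gamma)\le\ell^{-20}$. Let $s$ be a uniform sign and $\gamma\sim\mathcal N(0,\Gamma)$, both independent of $(s_\star,Y)$. Say that a fixed vector $u$ \emph{pays} if
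\[
F(Y+su)\le F(Y+\sqrt\kappa\,\gamma)+n^{-3}.
\]
Then, under any Gaussian law with covariance at least $\Gamma$, the set of masked vectors that do not pay has probability at most $\beta$.}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:trade}.
\end{IEEEproof}

Signatures may differ greatly in power, direction, and sparsity. To handle this, we split each slot into layers. A \emph{layer} $e$ consists of a slot $t(e)$ and a nonempty set $U_e$ of users with nonzero signatures in that slot. Put
\[
\Sigma_e=\sum_{j\in U_e}v_{jt(e)}v_{jt(e)}^*,\qquad w_{je}=\Sigma_e^{-1/2}v_{jt(e)},\qquad a_{je}=|w_{je}|^2,
\]
with $w_{je}=0$ for $j\notin U_e$. We work on the range of $\Sigma_e$, where $\sum_jw_{je}w_{je}^*=I$.

\begin{lemma}\label{lem:layers}
\textit{Suppose that $|v_{jt}|\le2n$ and that all real and imaginary parts of the signatures are multiples of $n^{-5}$. One can discard at most $TK^6$ users and, in each slot, partition the remaining users with nonzero signatures into at most $K$ layers, so that each layer $e$ has a level $q\in\{0,\dots,J\}$ and
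\begin{equation}\label{eq:layers}
|U_e|\le m_q,\qquad \max_j a_{je}\le K^2/m_q,\qquad \max_j\sum_{e'}a_{je'}\le K^{-4}.
\end{equation}}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:layers}.
\end{IEEEproof}

These two lemmas lead to the converse for the one-bit network.

\begin{theorem}\label{thm:bit}
\textit{There is an absolute constant $C_0$ such that, for fixed $N$, $\alpha$, and noise variance, all sufficiently large $n$, and all $T\ge1$,
\[
\mathsf{N}(n,T)\le TK^7\le T\exp\big(C_0\sqrt{\log n\log\log n}\big).
\]}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:bit}.
\end{IEEEproof}

The proof proceeds in rounds. In each round, interferers are exchanged for noise until most layers, including all the most crowded ones, are so noisy that they can be removed. The remaining layers have shorter descriptions, which makes a union bound possible in the next round.

Several ingredients have precedents. Exchanging summands one at a time follows Lindeberg's method. Counting designs according to their sparsity is in the spirit of the minrank bound in \cite{GRW}. The log-determinant potential in Lemma~\ref{lem:layers} is familiar from online row sampling \cite{CMP}, and comparison with an erasure channel is standard in coding theory \cite{RU}.

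\subsection{Network Average AoI}
We can now state the main result. Its upper bound uses a version of opportunistic ALOHA \cite{BBM}.

\begin{theorem}\label{thm:main}
\textit{In the model of Section II, with all other parameters fixed, there is a constant $C$ such that for all sufficiently large $\lambda$,
\[
\lambda\exp\big(-C\sqrt{\log\lambda\log\log\lambda}\big)\ \le\ \bar\Delta^*(\lambda)\ \le\ \frac{C\lambda}{\log\lambda}.
\]
In particular, $\log\bar\Delta^*(\lambda)/\log\lambda\to1$.}
\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} A fixed square of side $r/4$ contains a Poisson number $n$ of transmitters, with mean $\nu=\lambda r^2/16$. Let
\[
T=\big\lfloor\lambda\exp\big(-(C_0+1)\sqrt{\log\lambda\log\log\lambda}\big)\big\rfloor .
\]
Apply Lemma~\ref{lem:reduce} when $\nu/2\le n\le2\nu$, and otherwise bound its left side by $n$. Campbell's formula gives, for all $t\ge T$,
\[
\nu\big(\Prb^0(\Delta_0(t)\le T)-2\varepsilon\big)\le\frac{2\nu}{\sqrt{\log(\nu/2)}}+\max_{\nu/2\le n\le2\nu}\mathsf{N}(n,T)+\frac{4TNP_{\rm tx}}{\nu}+o(1).
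\]
By Theorem~\ref{thm:bit}, the right side is $o(\nu)$. Hence
\begin{equation}\label{eq:tail}
\Prb^0(\Delta_0(t)\le T)\le2\varepsilon+o(1),
\end{equation}
uniformly over $t\ge T$ and over schemes. The reverse Fatou lemma, applied to time averages of $\min\{\Delta_0(t),T\}$, yields $\bar\Delta\ge(1-2\varepsilon-o(1))T$.

\emph{Upper bound.} Tile the plane by a uniformly shifted grid of squares of side $r/4$. Use $256$ colors, so that squares of one color are translates by $4r\mathbb{Z}^2$. In each slot activate an independent uniform color. Let $n_j$ be the number of transmitters in the square of $X_j$, and put $p_j=c\log\lambda/\max\{n_j,\lambda\}$. A transmitter in an active square sends when $r^\alpha|h_{jjt}|^2>\log(1/p_j)$, which has probability $p_j$. It sends its newest payload, even if already delivered, as one $2^L$-PSK symbol of power $P_{\rm tx}$. The receiver updates its output when the SINR exceeds $\theta=1/(\varepsilon\sin^2(\pi2^{-L}))$.

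Given the fading magnitudes, the phases are independent and uniform. The second moment of interference plus noise is therefore the denominator of the SINR, and Chebyshev's inequality bounds the error probability by $\varepsilon$.

When the typical transmitter sends, its received power is at least $\frac12P_{\rm tx}r^{-\alpha}\log\lambda$. Given $\Phi$ and the grid, the mean interference power is at most
\[
cP_{\rm tx}r^{-\alpha}\log\lambda\,\Big(2^\alpha+\sum_{z\in\mathbb{Z}^2\setminus\{0\}}(2|z|)^{-\alpha}\Big).
\]
For small $c$ and large $\lambda$, Markov's inequality shows that the SINR exceeds $\theta$ with probability at least $1/2$. Updates thus occur independently across slots, with a probability $\mu\ge p_0/512$, and independently of the arrivals. The time average of the age is $1/\xi+1/\mu-1$. Since $\E^0n_0=1+\nu$, its mean is $O(\lambda/\log\lambda)$.
\end{IEEEproof}

\begin{remark}\label{rem:aloha}
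\textit{The protocol of \cite{YAQP}, with the above modulation and threshold and access probability $p=1/\lambda$, has $\bar\Delta=O(\lambda)$. Indeed, keeping all interferers backlogged can only increase the age. The Poisson generating functional then gives, as in \cite{BB},
\[
\bar\Delta\le\frac1\xi+\frac1p\exp\Big(\frac{\theta r^\alpha\sigma^2}{P_{\rm tx}}+\frac{\lambda p}{1-p}\int_{\mathbb{R}^2}\frac{dx}{1+|x|^\alpha/(\theta r^\alpha)}\Big).
\]
This protocol is therefore within a factor $\lambda^{o(1)}$ of the best single-hop scheme.}
\end{remark}

\section{Discussion}
Theorem~\ref{thm:main} shows that the near-linear cost of density is a property of the channel. The cost is not caused by a few badly placed links: by \eqref{eq:tail}, it applies at each time $t\ge T$ to all but a fraction $2\varepsilon+o(1)$ of the links. The upper bound shows that an exactly linear converse would be false.

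The result also separates freshness from throughput. In the mean-field analysis of \cite{YAQP}, Lemmas 1 and 3 imply that the average age of a link equals the reciprocal of its throughput. No such relation holds between the optimal values. For $n$ links with the fading of \eqref{eq:onebit}, ergodic alignment gives every link the rate $\frac12\E\log(1+2\,{\rm SNR})$ per symbol \cite{NGJV}, whatever $n$ is. Yet Lemma~\ref{lem:reduce} and Theorem~\ref{thm:bit} force their average age to be at least $n^{1-o(1)}$.

Our converse is asymptotic, and its constants are too large for numerical use at practical densities. We have not closed the subpolynomial gap between the two bounds. The theorem also does not cover relaying, feedback of channel outputs, multiple antennas, fading correlated across slots, or a slot length that grows with $\lambda$.

\section{Conclusion}
We have shown that the optimal network average AoI of a single-hop Poisson bipolar network, in the sense of Definition~\ref{def:scheme}, is $\lambda^{1+o(1)}$. Complete channel knowledge and arbitrary coding can improve on linear growth by a logarithmic factor, but cannot lower the exponent. Any polynomial improvement must use a resource outside this model.

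\appendices
\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
For a link $j$ in the group, let $W_j$ be the concatenation of its payloads generated in $(t-T,t]$. Generate $W_j$ from a uniform string $W'_j$ and an independent uniform sign $s_j$, by complementing every bit of $W_j'$ when $s_j=-1$. Reveal to all receivers the strings $W'_j$, all earlier payloads, and all payloads of links outside the group. Condition on these and on $\Omega$.

Observations before the window are now independent of the signs. Within the window, $x_{jt'}=c_{jt'}+s_jv_{jt'}$ with known vectors $c_{jt'},v_{jt'}$, and $|v_{jt'}|^2$ is at most the conditional mean of $|x_{jt'}|^2$. Set aside every link with some $|v_{jt'}|>n$, reveal its sign, and replace its signatures by zero. Each such link contributes at most one to the left side of the lemma, and their expected number is at most the last term on the right.

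All transmitter-receiver distances in the group lie in $[r/2,3r/2]$. Subtracting the known signals and multiplying by $(3r/2)^{\alpha/2}$ therefore gives \eqref{eq:onebit}.

For a remaining link $i$, define $\hat s_i$ as follows. If $\Delta_i(t)\le T$ and the estimated payload equals the corresponding block of $W'_i$, put $\hat s_i=1$. If $\Delta_i(t)\le T$ and it equals the complement of that block, put $\hat s_i=-1$. Otherwise put $\hat s_i=0$. Under the conditioning,
\[
\Prb(\Delta_i(t)\le T)-2\Prb(\mathsf{E}_i(t))\le\E[\hat s_is_i]\le\sqrt{F_i(h,v)}.
\]
Summing over $i$ and averaging proves the lemma.

\section{Proof of Lemma~\ref{lem:trade}}\label{app:trade}
After a linear change of coordinates, $B=I$ and ${\rm tr}\,\Gamma\le\ell^{-20}$. Let $f$ be the density of $Y$, let $\|\cdot\|$ denote the $L^2$ norm of a random variable, and put
\[
\psi(y)=\E[s_\star|Y=y],\qquad Q(\delta)=\E\langle\nabla\psi(Y),\delta\rangle^2,\qquad d(u)=F(Y)-F(Y+su).
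\]

\emph{Step 1: Small shifts.} For $|\delta|\le1/\ell$ and any function $\chi\ge0$,
\begin{equation}\label{eq:shift}
\E\chi(Y+\delta)\le e\,\E\chi(Y)+n^{-5}\|\chi(Y)\|.
\end{equation}
Indeed, the left side equals $\E[\chi(Y)\mathcal L]$ with $\mathcal L=\exp(\langle Z,\delta\rangle-|\delta|^2/2)$. Since $\E[\mathcal L^2;\mathcal L>e]\le Ce^{-\ell^2/4}$, the Cauchy--Schwarz inequality gives \eqref{eq:shift}.

\emph{Step 2: Linearization.} We claim that for $|\delta|\le\ell^{-8}$,
\begin{equation}\label{eq:quad}
\tfrac12Q(\delta)-n^{-4}\le\|\psi(Y+\delta)-\psi(Y)\|^2\le2Q(\delta)+n^{-4}.
\end{equation}
Let $a$ be a unit vector parallel to $\delta$ and let $V=\langle Z,a\rangle$. Then
\[
\psi_y(z):=\psi(y+za)=\frac{\E[s_\star e^{-zV}|Y=y]}{\E[e^{-zV}|Y=y]}.
\]
Call $y$ typical if $\E[e^{V^2/4}|Y=y]\le e^{\ell^2/16}$. The other values have probability at most $\sqrt2e^{-\ell^2/16}$.

Let $z$ be complex with $|z|\le\rho:=1/(4\ell)$. Then $|e^{-zV}-1|$ is at most $e^{1/4}-1$ when $|V|\le\ell$, and at most $e^{V^2/4-\ell^2/8}$ otherwise. For typical $y$, its conditional mean is thus at most $1/3$. Hence $\psi_y$ is analytic and bounded by $2$ on this disc.

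On $I_\rho=[-\rho/2,\rho/2]$, the first two derivatives of $\psi_y$ are therefore within $n^{-5}$ of those of its Taylor polynomial of degree $D=\lceil\ell^2\rceil$. Every polynomial $P$ of degree less than $D$ satisfies
\[
\sup_{I_\rho}|P'|\le\frac{2D^2}{\rho}\sup_{I_\rho}|P|,\qquad \sup_{I_\rho}|P|^2\le\frac{D^2}{\rho}\int_{I_\rho}|P|^2 .
\]
The first bound is Markov's polynomial inequality \cite{BE}, and the second follows from the Legendre expansion. Applying them to the derivative of the Taylor polynomial gives
\[
\sup_{I_\rho}|\psi_y''|^2\le\frac{C\ell^{14}}{\rho}\int_{I_\rho}|\psi_y'|^2+n^{-5}.
\]
The derivative $\psi_Y'(0)=-{\rm Cov}(s_\star,V|Y)$ has fourth moment at most $3$. By \eqref{eq:shift}, $\E|\psi'_Y(z)|^2\le eQ(a)+2n^{-5}$ for $z\in I_\rho$. Taylor's formula on typical values, and Cauchy--Schwarz on the others, now yield
\[
\|\psi(Y+\delta)-\psi(Y)-\langle\nabla\psi(Y),\delta\rangle\|^2\le C\ell^{14}|\delta|^2Q(\delta)+n^{-5}\le C\ell^{-2}Q(\delta)+n^{-5}.
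\]
The triangle inequality proves \eqref{eq:quad}.

\emph{Step 3: Masked vectors.} Let $u$ be masked, and realize $Y$ as $\sum_gY_g$. Let $\Lambda_g\in[0,1]$ be the density, evaluated at $Y_g$, of the common part of the laws of $Y_g$ and $Y_g-2u$ with respect to the law of $Y_g$. The variables $\Lambda_1,\dots,\Lambda_M$ are independent and have means at least $1/2$. Also $\E[\Lambda_g\chi(Y)]\le\E\chi(Y-2u)$ for every $\chi\ge0$. Their average $\bar\Lambda$ therefore satisfies
\[
f(Y+2u)/f(Y)\ge\E[\bar\Lambda|Y]\ge\tfrac14\Prb(\bar\Lambda\ge\tfrac14\,|\,Y).
\]
Hoeffding's inequality gives $\Prb(\bar\Lambda<1/4)\le e^{-M/8}$. Thus $f(Y+2u)\ge f(Y)/8$ except with probability $2e^{-M/8}\le n^{-5}$.

Let $\bar\psi$ be the posterior mean of $s_\star$ given $Y+su$. Then $d(u)=\|\psi(Y)-\bar\psi(Y+su)\|^2$. The outcomes $(Y,s)=(y,1)$ and $(y+2u,-1)$ produce the same observation, so
\[
d(u)\ge\frac14\int\min\{f(y),f(y+2u)\}\,\big(\psi(y+2u)-\psi(y)\big)^2dy.
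\]
Consequently
\begin{equation}\label{eq:period}
\|\psi(Y+2u)-\psi(Y)\|^2\le32d(u)+4n^{-5}.
\end{equation}

\emph{Step 4: Comparing two vectors.} Put $\bar Q=\E Q(\gamma)$. A centered Gaussian vector whose covariance has trace at most $8\ell^{-20}$ is longer than $\ell^{-8}$ with probability at most $e^{-c\ell^4}$. By the optimality of conditional expectation and \eqref{eq:quad},
\[
F(Y)-F(Y+\sqrt\kappa\gamma)\le\|\psi(Y+\sqrt\kappa\gamma)-\psi(Y)\|^2\le2\kappa\bar Q+2n^{-4}.
\]
Call a masked vector \emph{bad} if it does not pay. Every bad $u$ has $d(u)\le2\kappa\bar Q+2n^{-4}-n^{-3}$.

Suppose that $u,u'$ are bad and that $\delta=2(u-u')$ has length at most $\ell^{-8}$. Write
\[
\psi(Y+\delta)-\psi(Y)=[\psi(Y+2u)-\psi(Y)]-[\psi(Y+\delta+2u')-\psi(Y+\delta)].
\]
By \eqref{eq:period} and \eqref{eq:shift}, its squared norm is at most $64d(u)+64e\,d(u')+O(n^{-5})$. Then \eqref{eq:quad} gives the strict inequality $Q(\delta)<960\kappa\bar Q$.

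Now let $u$ have the given Gaussian law. Write $u=u_0+\gamma_1$ and $u'=u_0+\gamma_2$, with $u_0,\gamma_1,\gamma_2$ independent and $\gamma_1,\gamma_2\sim\mathcal N(0,\Gamma)$. Then $\E Q(\delta)=8\bar Q$. A nonnegative quadratic form $W$ in a centered Gaussian vector satisfies $\Prb(W<x\E W)\le\sqrt{ex}$. This is trivial if $\E W=0$, and for $\E W=1$ it follows from $\E e^{-W/(2x)}\le(1+1/x)^{-1/2}$. By Jensen's inequality over $u_0$,
\[
\Prb(u\text{ is bad})^2\le\Prb(u,u'\text{ are both bad})\le\sqrt{120e\kappa}+e^{-c\ell^4}.
\]
This is at most $\beta^2$ for small $\kappa$ and large $n$.

\section{Proof of Lemma~\ref{lem:layers}}\label{app:layers}
For every possible layer, $n^{10}\Sigma_e$ is Hermitian, has Gaussian integer entries, and has norm at most $n^{14}$. The product of its nonzero eigenvalues is a positive integer. Every nonzero eigenvalue of $\Sigma_e$ is therefore at least $\zeta=n^{-14N}$. For $j\in U_e$ put
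\[
\tilde a_{je}=v_{jt(e)}^*(\zeta I+\Sigma_e)^{-1}v_{jt(e)}\in[a_{je}/2,\,a_{je}],\qquad \Psi_e=\log\det(I+\Sigma_e/\zeta)\in[0,C\ell].
\]
Removing $j$ from $e$ lowers $\Psi_e$ by $-\log(1-\tilde a_{je})\ge\tilde a_{je}$.

To \emph{clean} a layer of level $q$, remove members with $\tilde a_{je}>K^2/(4m_q)$ one at a time, updating $\Sigma_e$, until none remains. At most $4C\ell m_q/K^2\le m_{q+1}$ members are removed. If there are any, they form a new layer of level $q+1$, which is cleaned in turn. Nothing is removed when $m_q\le K^2/4$, so levels never exceed $J$.

Start with one layer of level $0$ in each slot, containing all users with nonzero signatures, and clean it. Then repeat the following operations for as long as either applies.
\begin{itemize}
\item If a layer of level $q$ has a member with $\tilde a_{je}>K^2/(2m_q)$, clean it.
\item If a user has $\sum_e\tilde a_{je}>K^{-4}/2$, discard that user from all layers.
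\end{itemize}

A layer never gains members. Between two of its cleanings, some $\tilde a_{je}$ at least doubles. If $0\prec A'\preceq A$ and $v^*A'^{-1}v\ge2v^*A^{-1}v>0$, then $A^{1/2}A'^{-1}A^{1/2}\succeq I$ has an eigenvalue at least $2$, so $\det A\ge2\det A'$. Hence $\Psi_e$ drops by at least $\log2$ between cleanings, and each layer creates at most $C\ell$ new ones. Each slot thus has at most $(C\ell)^{J+1}\le K$ layers in total.

Each discard lowers $\sum_e\Psi_e$ by at least $K^{-4}/2$. The initial values of $\Psi_e$ over all layers ever created sum to at most $CTK\ell$. There are therefore at most $TK^6$ discards, and the procedure stops. Dropping empty layers and using $a_{je}\le2\tilde a_{je}$ gives \eqref{eq:layers}.

\section{Proof of Theorem~\ref{thm:bit}}\label{app:bit}
We use three standard concentration bounds.
\begin{itemize}
\item[(a)] Let independent positive semidefinite matrices of order at most $N$ have norms at most $a$, and let their sum have mean $xI$. The sum lies between $0.95xI$ and $1.05xI$ except with probability $2Ne^{-cx/a}$ \cite[Thm.~5.1.1]{Tropp}.
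\item[(b)] For independent standard Gaussians $\gamma_k$ and fixed $d_1\times d_2$ matrices $A_k$, the operator norm satisfies $\E\|\sum\gamma_kA_k\|\le\sqrt{2\varsigma\log(d_1+d_2)}$, where $\varsigma=\max\{\|\sum A_kA_k^*\|,\|\sum A_k^*A_k\|\}$ \cite[Thm.~4.1.1]{Tropp}.
\item[(c)] A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ \cite[Thm.~5.6]{BLM}.
\end{itemize}
Fix $\kappa$ from Lemma~\ref{lem:trade} with $\beta=1/(40N)$. When applying that lemma we identify $\mathbb{C}^d$ with $\mathbb{R}^{2d}$.

\emph{Step 1: Passing to layers.} We may assume $TK^7<n$. We may also assume $\max|h_{ijt}|\le n$, since the complementary event contributes less than one to the expected count. Round the signatures to multiples of $n^{-5}$. Each noiseless observation moves by $O(n^{-5/2})$. Its law, and hence the mean-square error and $F_i$, change by the same order.

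Apply Lemma~\ref{lem:layers}, and let $\mathcal E_q$ be the collection of layers of level at least $q$. Since $\sum_ja_{je}\ge1$, the bounds \eqref{eq:layers} show that only levels with $m_q\ge K^4$ occur.

Fix a user $i$ that is not discarded. Give its receiver the signs of the discarded users and a separate observation of each layer, with independent noise whose variance is $1/K$ times the original. From these it can simulate \eqref{eq:onebit}. Project layer $e$ onto the range of $\Sigma_e$ and multiply by $\Sigma_e^{-1/2}$. This loses no information, and leaves a noise covariance of at least $n^{-5}I$.

Give all users independent uniform labels $\tau_j\in(0,1]$, independent of $h$, and put $A(\phi)=\{j\ne i:\tau_j\le\phi\}$. For a set $R$ of layers, let $u_j=(h_{ijt(e)}w_{je})_{e\in R}$. Write $F(R,\phi,B)$ for the quality, for $s_i$, of the observation
\[
s_iu_i+\sum_{j\in A(\phi)}s_ju_j+Z,\qquad Z\sim\mathcal{CN}(0,B),
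\]
with the fading and labels known. Set $\phi_0=1$ and
\[
\phi'_q=\ell^{-10}\phi_q,\qquad \phi_{q+1}=(1-\ell^{-2})\phi_q',\qquad \eta_q=\frac{\phi_q}{2M},\qquad b_q=\kappa\eta_q2^{-M}.
\]
For $q\le J$ we have $\eta_q\ge\phi'_q\ge K^{-1/2}$ and $n^{-C}\le b_q\le n^{-5}$. In particular,
\begin{equation}\label{eq:start}
F_i(h,v)\le F(\mathcal E_0,1,b_0I)+O(n^{-5/2}).
\end{equation}

Consider the label intervals $(0,\phi'_q]$ and $((k-1)\eta_q,k\eta_q]$, for $q\le J$ and $k\le2M$. Call a layer \emph{balanced} if, for each such interval $\mathcal I$, the matrix $\sum_{\tau_j\in\mathcal I}w_{je}w_{je}^*$ lies between $0.95|\mathcal I|I$ and $1.05|\mathcal I|I$. By (a), for fixed $h$ and $v$, all layers are balanced with probability at least $1-1/n$. If user $i$ is added or removed, the bounds hold with $0.9$ and $1.1$.

\emph{Step 2: Exchanging users for noise.} Assume that the layers of $\mathcal E_q$ are balanced. Write $\phi,\eta,m$ for $\phi_q,\eta_q,m_q$, and fix $S\subseteq R\subseteq\mathcal E_q$. Let $B(S,b)$ be the covariance equal to $b_qI$ on the layers of $S$ and to $bI$ on those of $R\setminus S$.

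The users with labels at most $\phi/2$ serve to define masking. For $g\le M$, let $A_g=A(g\eta)\setminus A((g-1)\eta)$, and let $Y_g$ be $\sum_{j\in A_g}s_ju_j$ plus independent noise of covariance $b_qI/(4M)$. A user $j\in A(\phi)\setminus A(\phi/2)$ is masked if $u_j$ is masked with respect to $Y_1,\dots,Y_M$.

For $k\le M$ and $b=2^{k-1}b_q$, define the \emph{run} $(R,S,k)$ as follows. Start from the observation with interferers $A(\phi-k\eta)$ and noise $B(S,2b)$. Add the users $j\neq i$ with labels in $(\phi-k\eta,\phi-(k-1)\eta]$, in increasing order of label. For user $j$, let $\Gamma_j$ be block diagonal, with block
\[
\frac{3b}{2\kappa\eta}\,w_{je}w_{je}^*
\]
on each $e\in R\setminus S$ and zero on $S$. Let $Y$ be the current observation with its noise covariance reduced by $\kappa\Gamma_j$. If $u_j$ pays in the sense of Lemma~\ref{lem:trade}, the next observation is $Y+s_ju_j$. Otherwise add $s_ju_j$ and leave the noise unchanged. In both cases the quality increases by at most $n^{-3}$.

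We check the hypotheses of the lemma. By balance, a run removes at most $1.65bI$ from a layer. The covariance thus stays above $bI/4$ outside $S$, and above $b_qI/4$ everywhere. In particular, $Y$ has $Y_1,\dots,Y_M$ as independent summands. The real trace in the lemma is at most $12/(\kappa\eta K^4)\le\ell^{-20}$. Finally, suppose that the layers are fixed independently of $h$. The layers containing $j$ belong to different slots, so $u_j$ has block diagonal covariance with blocks $g_{ij}w_{je}w_{je}^*$. This dominates $\Gamma_j$, because $b\le\kappa\eta/2$.

Say that $j$ \emph{defaults} if it is masked and does not pay. Say that $e\in R\setminus S$ is \emph{starved} in a run if the sum of $a_{je}$ over defaulting users exceeds $\eta/10$.

\emph{Step 3: Exceptional receivers.} For a level with $m=m_q\ge K^4$, call $i$ \emph{$q$-exceptional} if one of the following holds.
\begin{itemize}
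\item[(E1)] For some $q'\le q$, the block matrix $(h_{ijt(e)}w_{je})$, with $e$ of level $q$ and $j\in A(\phi'_{q'})\cup\{i\}$, has norm greater than $\ell\sqrt{\phi'_{q'}}$.
\item[(E2)] For some $S\subseteq R\subseteq\mathcal E_q$ with $|R|\le m/K^4$, a layer of level $q$ is starved in some run $(R,S,k)$.
\item[(E3)] For some such $S,R$, there are $d=\lceil m/K^6\rceil$ distinct layers $e_1,\dots,e_d\in R\setminus S$ such that each $e_l$ is starved in some run $(R,S\cup\{e_1,\dots,e_{l-1}\},k_l)$.
\end{itemize}
This event depends only on the labels, on $\mathcal E_q$ with its signatures, and on the fading at receiver $i$. Fix the labels and a deterministic balanced collection $\mathcal E_q$ satisfying \eqref{eq:layers}, with at most $TK$ layers. We claim that, over the unconditioned Gaussian fading,
\begin{equation}\label{eq:exc}
\Prb_h(i\text{ is $q$-exceptional})\le e^{-m/K^3}.
\end{equation}

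For (E1), balance and \eqref{eq:layers} bound the parameter in (b) by $C\phi'_{q'}$. The mean norm is therefore at most $C\sqrt{\ell\phi'_{q'}}$. Distinct nonzero blocks contain distinct fading coefficients, so the norm has squared Lipschitz constant at most $CK^2/m$. By (c), (E1) has probability at most $J\exp(-m/K^{5/2})$.

For (E2) and (E3), first fix the sets, layers, and runs involved, taking $d=1$ in (E2). Put
\[
D_j=\sum_{l=1}^da_{je_l}\mathbf 1\{j\text{ defaults in the $l$th run}\}.
\]
Then $0\le D_j\le a$, where $a=K^2/m$ for (E2) and $a=K^{-4}$ for (E3). Expose $u_i$, and then the other $u_j$ in increasing order of label. All the runs are adapted to this filtration. By Lemma~\ref{lem:trade}, each default has conditional probability at most $1/(40N)$. Balance then gives $\sum_j\E[D_j|\text{past}]\le1.1d\eta/40$. Since
\[
\E[e^{D_j/a}|\text{past}]\le\exp\big((e-1)\E[D_j|\text{past}]/a\big),
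\]
we obtain
\[
\Prb\Big(\sum_jD_j>\frac{d\eta}{10}\Big)\le\exp\Big(-\frac{d\eta}{20a}\Big)\le\exp\Big(-\frac{m}{20K^{5/2}}\Big).
\]
There are at most $n$ layers and $d\le m/K^4$, so there are at most $\exp(C\ell m/K^4)$ choices of the sets, layers, and runs. A union bound proves \eqref{eq:exc}.

We now allow the signatures to depend on $h$. Each layer of $\mathcal E_q$ is specified by its slot, its level, and at most $m$ users with their rounded signatures. There are thus at most $\exp(CTKm\ell)$ possible collections. The fading at different receivers is independent. With $k_0=\lceil TK^5\rceil$, the probability that some balanced collection has at least $k_0$ receivers that are $q$-exceptional is at most
\begin{equation}\label{eq:union}
\exp\big(CTKm\ell+k_0\ell-k_0m/K^3\big)\le n^{-2}.
\end{equation}
Call a receiver \emph{exceptional} if it is $q$-exceptional for some $q$. Let $\mathsf{X}(h,\tau)$ be the largest number of exceptional receivers over all balanced layer systems allowed by Lemma~\ref{lem:layers}. By \eqref{eq:union},
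\begin{equation}\label{eq:count}
\E_{h,\tau}\mathsf{X}\le Jk_0+1.
\end{equation}

\emph{Step 4: One round.} From now on $h$ and $v$ are fixed and only the labels are random. Let $\mathcal F_\phi$ be generated by the variables $\max\{\tau_j,\phi\}$, $j\neq i$. Given $\mathcal F_\phi$, the labels in $A(\phi)$ are independent and uniform on $(0,\phi]$.

Round $q$ starts with an $\mathcal F_{\phi_q}$-measurable set $R_q\subseteq\mathcal E_q$ of size at most $m_q/K^4$. We take $R_0=\mathcal E_0$, which is allowed because $TK\le n/K^4$. The round \emph{succeeds} if both of the following hold.
\begin{itemize}
\item The matrix with columns $u_j$, $j\in A(\phi'_q)\cup\{i\}$, formed on the layers of $R_q$, has norm at most $\ell^2\sqrt{\phi'_q}$.
\item Some $S\subseteq R_q\cap\mathcal E_{q+1}$ with $|S|\le m_{q+1}/K^4$ satisfies
\begin{equation}\label{eq:round}
F(R_q,\phi_q,b_qI)\le F\big(R_q,\phi'_q,B(S,\kappa\eta_q)\big)+n^{-2}.
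\end{equation}
\end{itemize}
We then let $R_{q+1}$ be the first such $S$ in a fixed ordering. Both success and $R_{q+1}$ are $\mathcal F_{\phi'_q}$-measurable. If the round fails, we stop. A round with $R_q=\emptyset$ succeeds, so assume $R=R_q\ne\emptyset$ and omit the index $q$ from $\phi,\eta,m$.

Let $\mathcal U$ be the set of unmasked users in $A(\phi)\setminus A(\phi/2)$. If $d_{\rm TV}(Y_g+u_j,Y_g-u_j)>1/2$, Pinsker's inequality shows that the mutual information $I(s_j;Y_g+s_ju_j)$ is at least $1/8$. Given $\mathcal F_\phi$, the set $A_g$ contains each user of $A(\phi)$ independently with probability $1/(2M)$. Hence, with expectations conditional on $\mathcal F_\phi$,
\[
\E\sum_{j\in A(\phi)\setminus A_g}I(s_j;Y_g+s_ju_j)=(2M-1)\,\E\sum_{j\in A_g}I(s_j;Y_g)\le2M\,\E\, I\big((s_j)_{j\in A_g};Y_g\big)\le CM|R|\ell .
\]
The first inequality uses independence of the signs. The second is the Gaussian capacity bound for at most $N|R|$ coordinates, each with signal-to-noise ratio at most $n^C$. Summing over $g$ and using Markov's inequality gives
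\begin{equation}\label{eq:unmasked}
\Prb\big(|\mathcal U|>K|R|\ \big|\ \mathcal F_\phi\big)\le C\ell^3/K.
\end{equation}

We claim that the round succeeds if all layers are balanced, $i$ is not exceptional, and $|\mathcal U|\le K|R|$. The norm condition follows by summing the bounds from (E1) over at most $J\le\ell$ levels. For the second condition, start with
\[
S=\Big\{e\in R:\sum_{j\in\mathcal U}a_{je}>\eta/10\Big\}.
\]
Since $|\mathcal U|\le m/K^3$, this set has at most $10|\mathcal U|/(\eta K^4)\le m/K^6$ members. It has no layer of level $q$, because for such a layer the sum is at most $|\mathcal U|K^2/m\le1/K$.

While some layer is starved in a run $(R,S,k)$, add one such layer to $S$ and recompute the runs. As (E2) and (E3) do not hold, no layer of level $q$ is added, and fewer than $m/K^6$ layers are added in total. The final set satisfies $S\subseteq\mathcal E_{q+1}$ and $|S|\le2m/K^6\le m_{q+1}/K^4$.

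Consider any run with this $S$ and any $e\in R\setminus S$. A user that does not pay is unmasked or defaults, so these users have total weight $\sum a_{je}\le0.2\eta$. The paying users therefore satisfy $\sum w_{je}w_{je}^*\succeq0.7\eta I$. The final noise covariance on $e$ is at most $(2b-1.05b)I\preceq bI$. If the run has $n_k$ users, it follows that
\[
F\big(R,\phi-(k-1)\eta,B(S,b)\big)\le F\big(R,\phi-k\eta,B(S,2b)\big)+n_kn^{-3}.
\]
Chain these inequalities for $k=1,\dots,M$, and then reveal the users with labels in $(\phi'_q,\phi/2]$. This proves \eqref{eq:round} and the claim.

\emph{Step 5: Removing the noisy layers.} Suppose that round $q$ succeeds, and let $S=R_{q+1}$. On the right of \eqref{eq:round}, the observation on $R_q\setminus S$ can be written in real coordinates as $H\mathbf{s}+Z$. Here $\mathbf{s}$ is the vector of signs of $A(\phi_q')\cup\{i\}$, the noise $Z$ is standard, and
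\[
\|H\|\le\ell^2\sqrt{2\phi'_q/(\kappa\eta_q)}\le\ell^{-2}.
\]
This observation can be simulated from $\ell^{-2}\mathbf{s}+Z'$, with $Z'$ standard, by multiplying by $\ell^2H$ and adding noise of covariance $I-\ell^4HH^{\mathsf T}$.

The laws $\mathcal N(\pm\ell^{-2},1)$ are within $\ell^{-2}$ in total variation, so they have a common component of weight $1-\ell^{-2}$. Hence $\ell^{-2}\mathbf{s}+Z'$ can in turn be simulated from a channel that reveals each sign independently with probability $\ell^{-2}$. This channel reveals $s_i$ with probability $\ell^{-2}$. The set of interferers that it leaves hidden has the law of $A(\phi_{q+1})$ given $\mathcal F_{\phi'_q}$. Since $b_{q+1}\le b_q$, on the event of success we obtain
\begin{equation}\label{eq:iter}
F(R_q,\phi_q,b_qI)\le\E\big[F(R_{q+1},\phi_{q+1},b_{q+1}I)\,\big|\,\mathcal F_{\phi'_q}\big]+2\ell^{-2}.
\end{equation}

\emph{Step 6: Conclusion.} If all $J$ rounds succeed, then $|R_J|\le m_J/K^4<1$. No layer remains, and the quality is zero. Iterate \eqref{eq:iter}, bounding the quality by one after a failure. With \eqref{eq:start} and \eqref{eq:unmasked}, this gives
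\[
F_i(h,v)\le\Prb_\tau(\text{all layers are balanced and $i$ is exceptional})+\frac{2J}{\ell^2}+\frac{CJ\ell^3}{K}+\frac2n .
\]
The last three terms sum to less than $1/(2\ell)$. Thus every undiscarded user with $F_i>1/\ell$ has probability at least $1/(2\ell)$ in the first term. For every $v$,
\[
\#\{i:F_i(h,v)>1/\ell\}\le TK^6+2\ell\,\E_\tau\mathsf{X}(h,\tau).
\]
The right side does not depend on $v$. Averaging over $h$ and using \eqref{eq:count} yields
\[
\mathsf{N}(n,T)\le TK^6+2\ell(Jk_0+1)+1\le TK^7 .
\]
The second inequality of the theorem follows from \eqref{eq:par}.

\end{document}
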